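\documentclass[aps,onecolumn,amssymb,amsmath,nofootinbib]{revtex4-1}
\usepackage{amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\EM}{\mathcal{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\PM}{\Pi_{\mathrm{MIO}}}
\newcommand{\PI}{\Pi_{\mathrm{IO}}}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Generic conversions of pure states under maximally incoherent operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
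Maximally incoherent operations (MIO) form the largest class of quantum operations that create no coherence. We determine the maximal probability of converting one pure state exactly into another by MIO, up to a relative error $36\mu^{2/3}$, where $\mu$ is the largest diagonal entry of the initial state. The answer is a generalized majorization relation, built on matrices that contract both the $\ell_1$ and the $\ell_2$ norm. For two independent, uniformly distributed $n$-dimensional pure states, we deduce that $\sqrt n$ times the minimal failure probability converges in distribution to the strictly positive supremum of a Gaussian process. The volume of the pairs that can be converted with certainty lies between two negative powers of $n$. For the smaller class of incoherent operations we obtain the limit law of the success probability in closed form: it is the law of the hyperbolic tangent of a standard exponential variable.
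\end{abstract}

\maketitle

\section{Introduction}

A resource theory orders quantum states by convertibility, and one way to understand the order is to test it on random states. Nielsen~\cite{Nielsen} described the conversions of bipartite pure states by majorization, and conjectured that two random states of large dimension are almost never comparable. Jain, Kwan and Michelen~\cite{JKM} proved this in 2024.

Cunden, Facchi, Florio and Gramegna~\cite{CFFG} brought the subject to the theory of coherence. They showed that the volume of the pairs of pure states connected by an incoherent operation (IO) tends to zero with the dimension $n$. The bound $O((n/\log n)^{-1/16})$ was then obtained in~\cite{JKM}; see~\cite{CCGO,BCGL} for further developments. They also found numerically that the maximal success probability $\PI$ of a conversion stays random as $n\to\infty$, and they traced this to the few smallest components of the two states. Thus two random states have nearly the same profile of amplitudes, and yet an exact IO conversion fails with a probability of order one.

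Is this loss forced by the rule that coherence cannot be created, or is it peculiar to IO? To decide, one has to allow all the \emph{maximally incoherent operations} (MIO) of \AA berg~\cite{Aberg}. Our question is therefore: \emph{with what probability can one random pure state be converted exactly into another by MIO?}

This class was left aside in~\cite{CFFG}, for lack of a criterion like majorization. Chitambar and Gour~\cite{CG} showed that MIO can increase the number of nonzero amplitudes of a pure state, but not the R\'enyi entropies of order at least $1/2$ of its diagonal. Deterministic conversions from or to a maximally coherent state are understood~\cite{Zhao,RFWA}. Fang \emph{et al.}~\cite{Fang} gave a semidefinite program and lower bounds for the probability of reaching such a state, and Regula~\cite{Regula} gave constraints on probabilistic conversions in general resource theories. For any given pair of states the success probability $\PM$ is the value of a semidefinite program. We know of no earlier result, however, that gives its behaviour for two generic states. Passing through a maximally coherent state is far from optimal (Remark~\ref{rmk:detour}).

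We supply a criterion that becomes exact as the largest amplitude of the initial state tends to zero, and use it to answer the question. For independent uniformly distributed pure states, as $n\to\infty$,
\[
\sqrt n\,(1-\PM)\xrightarrow{D}Z,\qquad\text{whereas}\qquad \PI\xrightarrow{D}\tanh X .
\]
Here $Z\in(0,\infty)$ is the supremum of a Gaussian process and $X$ is exponential with rate $1$. So the loss of order one is peculiar to IO, while a loss of order $n^{-1/2}$ cannot be avoided without creating coherence.

Section~\ref{sec:resource} gives the criterion, which involves no randomness. Section~\ref{sec:random} collects the facts on random states that we need. In Section~\ref{sec:results} we prove the two limit laws and bound the volume of the MIO-convertible pairs. Section~\ref{sec:conclusion} discusses related work and what remains open. The longer proofs are in the appendices.

\section{Maximally incoherent operations}\label{sec:resource}

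\subsection{Free operations and success probabilities}

Each space $\mathbb{C}^n$ carries a fixed incoherent basis $\{|i\rangle\}$, and the free states are the diagonal density matrices. Pure states are denoted by unit vectors, and $\Phi_d=d^{-1/2}(1,\dots,1)\in\mathbb{C}^d$ is the maximally coherent state.

\begin{mydef}
A completely positive, trace-nonincreasing map $\EM$ is \emph{maximally incoherent} if $\EM(\proj{i})$ is diagonal for every $i$. For unit vectors $\psi\in\mathbb{C}^n$ and $\phi\in\mathbb{C}^m$, the number $\PM(\psi,\phi)$ is the largest $p$ such that $\EM(\proj{\psi})=p\proj{\phi}$ for some maximally incoherent $\EM$.
\end{mydef}

This is the usual definition~\cite{Fang,Regula}. The map $\EM$ is the successful branch of an instrument, whose other branch $\rho\mapsto\tr[\rho-\EM(\rho)]\proj{1}$ is also maximally incoherent. In particular, $\PM=1$ if and only if a MIO channel takes $\psi$ to $\phi$. Diagonal unitaries are free, so \emph{we take all amplitudes $\psi_i,\phi_a$ to be nonnegative}.

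The class IO~\cite{BCP} is defined by the stronger demand that, in some Kraus representation, each single Kraus operator preserve diagonal matrices. Hence $\PI\leq\PM$. For $\psi,\phi\in\mathbb{C}^n$ without zero components, the analogue of Vidal's formula holds~\cite{Vidal,Zhu}:
\be\label{eq:vidal}
\PI(\psi,\phi)=\min_{1\leq k\leq n}\frac{L_k(\psi)}{L_k(\phi)},
\ee
where $L_k(\psi)$ is the sum of the $k$ smallest numbers $\psi_i^2$.

\subsection{Convertibility criterion and generalized majorization}

\begin{mydef}
A real matrix $K$ is a \emph{bicontraction} if $\|Kx\|_1\leq\|x\|_1$ and $\|Kx\|_2\leq\|x\|_2$ for all $x$. We set
\[
\Lambda(\psi,\phi):=\max\{p\geq0\colon K\psi=\sqrt p\,\phi\ \text{for some bicontraction }K\}.
\]
\end{mydef}

The first condition says that each column of $K$ has $\ell_1$ norm at most $1$. The admissible values of $p$ fill the interval $[0,\Lambda]$, and $\Lambda\leq1$ for unit vectors.

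Ordinary majorization can be expressed through doubly stochastic matrices or through convex functions. The functions that correspond to bicontractions are the following.

\begin{mydef}
The class $\CC$ consists of the functions
\be\label{eq:defC}
F(x)=\min_{h\in\R^k}\bigl\{N(x,h)+|h|^2\bigr\},\qquad x\in\R,
\ee
where $k\geq1$, $N$ is a seminorm on $\R\times\R^k$, and $|h|$ is the Euclidean norm.
\end{mydef}

Each $F\in\CC$ is even and convex, with $F(0)=0$. Replacing $N(x,h)$ by $\lambda N(x,h/\sqrt\lambda)$ shows that $\lambda F\in\CC$ for $\lambda>0$. Replacing $h$ by $xh$ gives
\be\label{eq:parabolas}
F(x)=\min_h\bigl\{N(1,h)\,x+|h|^2x^2\bigr\},\qquad x\geq0 .
\ee
It follows that $u\mapsto F(\sqrt u)$ is concave, and that
\be\label{eq:scaling}
c^2F(x)\leq F(cx)\leq cF(x),\qquad 0\leq c\leq1 .
\ee
The choices $N=|x|$ and $N=2t|x-h|$ show that $\CC$ contains $|x|$ and the Huber functions
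\[
H_t(x):=x^2-(|x|-t)_+^2,\qquad t>0 .
\]

\begin{thm}\label{thm:major}
Let $x\in\R^n$ and $y\in\R^m$. There is a bicontraction $K$ with $Kx=y$ if and only if
\be\label{eq:order}
\sum_aF(y_a)\leq\sum_iF(x_i)\qquad\text{for all }F\in\CC .
\ee
\end{thm}

\begin{proof}
Suppose that $y=Kx$. Let $h_i$ be a minimizer in~\eqref{eq:defC} at $x_i$, and put $\tilde h_a=\sum_iK_{ai}h_i$. The $\ell_1$ condition and the triangle inequality give $\sum_aN(y_a,\tilde h_a)\leq\sum_iN(x_i,h_i)$. The $\ell_2$ condition gives $\sum_a|\tilde h_a|^2\leq\sum_i|h_i|^2$. Adding the two proves~\eqref{eq:order}.

Conversely, suppose that $y$ is outside the compact convex set of all $Kx$. Then some $v\in\R^m$ satisfies
\[
v\cdot y>\max_K\sum_{a,i}K_{ai}v_ax_i .
\]
The bicontractions form the unit ball of the maximum of two matrix norms. The dual of such a maximum is the infimal convolution of the two dual norms. Hence $v_ax_i=A_{ai}+B_{ai}$ for matrices $A,B$ with
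\[
\sum_i\max_a|A_{ai}|+\|B\|_{\mathrm{tr}}<v\cdot y ,
\]
where $\|\cdot\|_{\mathrm{tr}}$ is the trace norm. By the singular value decomposition, $B_{ai}=2g_a\cdot h_i$ for vectors with $\sum_a|g_a|^2=\sum_i|h_i|^2=\|B\|_{\mathrm{tr}}/2$. Let $F$ be defined by the seminorm $N(s,h)=\max_a|v_as-2g_a\cdot h|$. Then
\[
F(x_i)\leq\max_a|A_{ai}|+|h_i|^2,\qquad
F(y_a)\geq\min_h\bigl\{v_ay_a-2g_a\cdot h+|h|^2\bigr\}=v_ay_a-|g_a|^2 .
\]
Summing these inequalities shows that~\eqref{eq:order} fails.
\end{proof}

The next theorem plays for MIO the role of~\eqref{eq:vidal}.

\begin{thm}\label{thm:criterion}
Let $\psi$ and $\phi$ be pure states of any finite dimensions, and let $\mu=\max_i\psi_i^2$. Then
\be\label{eq:criterion}
\bigl(1-36\mu^{2/3}\bigr)\Lambda(\psi,\phi)\leq\PM(\psi,\phi)\leq\Lambda(\psi,\phi).
\ee
\end{thm}

The lower bound is nontrivial for $\mu<6^{-3}$, and its relative error does not depend on $\phi$. The proof is in Appendix~\ref{app:criterion}. The upper bound holds because a single Kraus operator can be made to carry the whole conversion, and that operator is a bicontraction. For the lower bound we start from a bicontraction, which in general creates coherence on basis states. We cancel this coherence by a measure-and-prepare map that is never triggered by $\psi$. To make room for that map, we first average over groups of nearly equal amplitudes.

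\begin{rmk}
Theorem~\ref{thm:major} gives $\Lambda(\psi\otimes\Phi_d,\phi\otimes\Phi_d)=\Lambda(\psi/\sqrt d,\phi/\sqrt d)=\Lambda(\psi,\phi)$. So $\Lambda$ has an exact operational meaning for every pair of pure states:
\[
\Lambda(\psi,\phi)=\lim_{d\to\infty}\PM(\psi\otimes\Phi_d,\phi\otimes\Phi_d).
\]
Here the state $\Phi_d$ is returned when the conversion succeeds.
\end{rmk}

\begin{rmk}\label{rmk:error}
Some error term is needed in~\eqref{eq:criterion}. For $d<m$, the $\ell_1$ norms and the matrix with all entries $1/m$ give $\Lambda(\Phi_d,\Phi_m)=d/m$. If $\EM$ achieves probability $p$, then $\EM(\I)$ is diagonal, dominates $p\proj{\Phi_m}$, and has trace at most $p+d-1$. Its expectation in $\Phi_m$ gives $p\leq(p+d-1)/m$, that is, $p\leq(d-1)/(m-1)$. This value is attained~\cite{Fang}. As $m\to\infty$, the ratio $\PM/\Lambda$ tends to $1-1/d=1-\mu$.
\end{rmk}

\section{Random pure states}\label{sec:random}

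From now on $\psi$ and $\phi$ are independent and uniformly distributed on the unit sphere of $\mathbb{C}^n$, with their phases removed. We can write
\be\label{eq:model}
n\psi_i^2=X_i/\bar X,\qquad n\phi_i^2=Y_i/\bar Y,
\ee
where the $X_i,Y_i$ are independent exponential variables with rate $1$, and $\bar X,\bar Y$ are their sample means. Let $R=\sqrt{X_1}$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

We normalize the test functions by setting
\[
\CC_1:=\{F\in\CC\colon\Cov(F(R),R^2)=1\}.
\]
Integration by parts gives $\Cov(F(R),R^2)=\frac12\E[RF'(R)]$. By~\eqref{eq:scaling}, for $x>0$ we have $F\leq xF'\leq2F$, and $F(x)$ lies between $F(1)\min(x,x^2)$ and $F(1)\max(x,x^2)$. Thus every nonzero $F\in\CC$ has a positive multiple in $\CC_1$. Moreover $F(1)$ is bounded on $\CC_1$, and
\be\label{eq:envelope}
0\leq F'(x)\leq C(1+x),\qquad F\in\CC_1,\ x>0 .
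\ee

Let $\mathcal H=L^2((0,\infty),(1+x)^4dx)$. By~\eqref{eq:envelope} and the Cauchy--Schwarz inequality, the linear functionals
\[
\ell_F(U):=\int_0^\infty\bigl(F'(x)-2x\bigr)U(x)\,dx,\qquad F\in\CC_1,
\]
are uniformly bounded on $\mathcal H$. Consider the empirical process
\[
U_n(x):=\frac1{\sqrt n}\sum_{i=1}^n\bigl(1_{\sqrt{X_i}>x}-\e^{-x^2}\bigr).
\]
Its summands are i.i.d.\ and centred, and their norms in $\mathcal H$ have finite second moment. By the central limit theorem in Hilbert space~\cite{LT}, $U_n$ converges in distribution in $\mathcal H$ to $U(x)=\beta(\e^{-x^2})$, where $\beta$ is a standard Brownian bridge.

\begin{prop}\label{prop:clt}
Fix $z_0>0$ and put $p=1-z/\sqrt n$. Then
\[
\frac1{\sqrt n}\sum_{i=1}^n\bigl[F(\sqrt{np}\,\psi_i)-\E F(R)\bigr]=\ell_F(U_n)-z+o_P(1),
\]
where the error tends to zero in probability, uniformly in $F\in\CC_1$ and $|z|\leq z_0$.
\end{prop}

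We now define
\be\label{eq:Z}
\GG(F):=\sqrt2\,\ell_F(U),\qquad Z:=\sup_{F\in\CC_1}\GG(F).
\ee
The process $\GG$ is centred and Gaussian. Since $\Var R^2=1$, its covariance is
\be\label{eq:cov}
\E[\GG(F_1)\GG(F_2)]=2\Cov\bigl(F_1(R)-R^2,F_2(R)-R^2\bigr)=2\Cov\bigl(F_1(R),F_2(R)\bigr)-2 .
\ee

\begin{lem}\label{lem:Z}
Almost surely $0<Z<\infty$. Moreover,
\[
\lim_{z\to\infty}\frac{\log P(Z>z)}{z^2}=-\frac1{2\sigma^2},\qquad\sigma^2=\frac{32}{\pi}-10 .
\]
\end{lem}

Proposition~\ref{prop:clt} and Lemma~\ref{lem:Z} are proved in Appendix~\ref{app:gauss}. The constant $\sigma^2$ comes from $F\propto|x|$, that is, from the $\ell_1$ norm of the state.

For the class IO we need a different representation. Let $(V_j)_{j\geq1}$ and $(V_j')_{j\geq1}$ be the points of two independent Poisson processes of rate $1$ on $(0,\infty)$.

\begin{lem}\label{lem:renyi}
Put $c_j=1/[(n-j)(n-j+1)]$. Jointly for $1\leq k<n$,
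\[
\frac{L_k(\psi)}{L_k(\phi)}\stackrel{D}{=}r_{n,k}:=\frac{\sum_{j\leq k}c_jV_j/V_n}{\sum_{j\leq k}c_jV_j'/V_n'} .
\]
\end{lem}

\begin{proof}
Put $V_0=0$. By R\'enyi's representation~\cite[Sec.~I.6]{Feller}, the increasing order statistics of $n$ exponential variables are jointly distributed as $\sum_{j\leq k}(V_j-V_{j-1})/(n-j+1)$, $k\leq n$. The sum of the first $k$ of them is
\[
\sum_{j\leq k}(V_j-V_{j-1})\Bigl(1-\frac{n-k}{n-j+1}\Bigr).
\]
This equals $V_n$ for $k=n$. For $k<n$, summation by parts turns it into $(n-k)\sum_{j\leq k}c_jV_j$.
\end{proof}

\section{Conversions between random states}\label{sec:results}

\subsection{Limit distribution of the failure probability of MIO-conversion}

\begin{thm}\label{thm:limit}
Let $\psi,\phi$ be independent uniformly distributed pure states in $\mathbb{C}^n$. As $n\to\infty$,
\[
\sqrt n\,\bigl(1-\PM(\psi,\phi)\bigr)\xrightarrow{D}Z,
\]
where $Z\in(0,\infty)$ is defined in~\eqref{eq:Z}.
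\end{thm}

\begin{proof}
By~\eqref{eq:model}, $\max_i\psi_i^2\leq3(\log n)/n$ with probability tending to one. Theorem~\ref{thm:criterion} then shows that $\sqrt n(\Lambda-\PM)\to0$ in probability. It remains to study $\Lambda$.

Let $\tilde U_n$ be the empirical process built from the $Y_i$, and put $Z_n=\sup_{F\in\CC_1}\ell_F(\tilde U_n-U_n)$. The supremum is a Lipschitz function on $\mathcal H$, so $Z_n\to Z$ in distribution.

Let $p=1-z/\sqrt n$. By Theorem~\ref{thm:major}, the inequality $\sqrt n(1-\Lambda)\leq z$ holds if and only if
\[
\sup_{F\in\CC_1}\frac1{\sqrt n}\sum_{i=1}^n\bigl[F(\sqrt{np}\,\phi_i)-F(\sqrt n\,\psi_i)\bigr]\leq0 .
\]
By Proposition~\ref{prop:clt}, the left-hand side is $Z_n-z+o_P(1)$, uniformly for $z$ in bounded sets. Since $(Z_n)$ is tight, we may take $z=Z_n\pm\epsilon$ for any $\epsilon>0$. We conclude that $\sqrt n(1-\Lambda)-Z_n\to0$ in probability.
\end{proof}

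\begin{rmk}\label{rmk:detour}
A protocol of the form $\psi\to\Phi_d\to\phi$ fails with a probability that is asymptotically bounded away from zero, whatever $d$ is. If $d\leq n/4$, the second step succeeds with probability at most $d/\|\phi\|_1^2\leq1/\pi+o_P(1)$. If $d>n/4$, the entries of $\sqrt{np}\,\Phi_d$ are at most $2$. The function $H_2$ then bounds the success probability $p$ of the first step by $\E H_2(R)+o_P(1)$, and $\E H_2(R)<1$.
\end{rmk}

\subsection{Volume of the set of MIO-convertible states}

Since $Z>0$, Theorem~\ref{thm:limit} implies that $P(\PM=1)\to0$. In fact this probability lies between two powers of $n$.

\begin{thm}\label{thm:volume}
There are constants $c,C>0$ such that, for independent uniformly distributed pure states in $\mathbb{C}^n$,
\[
\frac1n\leq P(\PI=1)\leq P(\PM=1)\leq Cn^{-c}.
\]
\end{thm}

For the lower bound, note that $(V_j/V_n)_{j<n}$ are the order statistics of $n-1$ independent uniform variables. By the ballot theorem, the event that $V_j/V_n\geq V_j'/V_n'$ for all $j<n$ has probability $1/n$. On this event all the ratios in Lemma~\ref{lem:renyi} are at least $1$.

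The upper bound is proved in Appendix~\ref{app:volume}. It extends the polynomial bound of~\cite{JKM} from IO to MIO, although without an explicit exponent. The conditions on the smallest components used in~\cite{CFFG} are no longer necessary for convertibility, so we work with the largest ones. The idea of testing many nearly independent scales goes back to Pittel~\cite{Pittel} and is also used in~\cite{JKM}.

\subsection{Limit distribution of the success probability of IO-conversion}

It was conjectured in~\cite{CFFG} that $\PI$ converges in distribution to
\[
\Pi^\infty:=\inf_{k\geq1}\frac{V_1+\dots+V_k}{V_1'+\dots+V_k'},
\]
and the law of $\Pi^\infty$ was computed there by simulation; see also~\cite{CCGO}. We include a short proof of the convergence, without claiming priority for it. What we add is the closed form of the law.

\begin{thm}\label{thm:IO}
For independent uniformly distributed pure states in $\mathbb{C}^n$, $\PI\to\Pi^\infty$ in distribution as $n\to\infty$, and
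\be\label{eq:tanh}
P(\Pi^\infty\geq p)=\sqrt{\frac{1-p}{1+p}},\qquad0<p<1 .
\ee
Equivalently, $\Pi^\infty\stackrel{D}{=}\tanh X_1$. In particular $\E\,\PI\to\pi/2-1$.
\end{thm}

\begin{proof}
\emph{Convergence.} For fixed $k$, the ratio $r_{n,k}$ of Lemma~\ref{lem:renyi} tends almost surely to the $k$th ratio in the definition of $\Pi^\infty$. Almost surely, for each $\epsilon>0$ there is a finite $b$ with $|V_j-j|\leq\epsilon j+b$ for all $j$. The weights $c_j$ increase with $j$, so $\sum_{j\leq k}jc_j\geq\frac k2\sum_{j\leq k}c_j$. Therefore
\[
\biggl|\frac{\sum_{j\leq k}c_jV_j}{\sum_{j\leq k}jc_j}-1\biggr|\leq\epsilon+\frac{2b}k\qquad\text{for all }n>k,
\]
and likewise for $V'$. Since $V_n/V_n'\to1$, we get $\sup_{n>k}|r_{n,k}-1|\to0$ as $k\to\infty$. Hence $\min(1,\min_{k<n}r_{n,k})\to\Pi^\infty$ almost surely.

\emph{The law.} We use the cycle decomposition of Sinai~\cite{Sinai} and Vysotsky~\cite{Vysotsky}, here for a walk with drift. The walk $T_j=V_j-pV_j'$ tends to $+\infty$, and its steps have density
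\[
f(x)=\frac{\e^{-x}1_{x>0}+\e^{x/p}1_{x<0}}{1+p}.
\]
The event $\Pi^\infty\geq p$ says that $T_1+\dots+T_k\geq0$ for all $k$. Up to a null set it requires $T_1>0$, which has probability $1/(1+p)$. We condition on $T_1>0$.

Cut the path just before each positive value that follows a negative one, and call the pieces cycles. By lack of memory, each cycle starts at an exponential value of rate $1$, independent of the past. A finite cycle is a run of positive values followed by a run of negative ones. The last cycle is infinite and positive.

A cycle is finite with probability $p^2$. Indeed, $\e^{-\theta T_j}$ is a martingale for $\theta=(1-p)/p$, with initial mean $1/(1+\theta)=p$. At the first time $\tau$ with $T_\tau<0$, the variable $-T_\tau$ is exponential with mean $p$, independently of $\tau$. Optional stopping gives
\[
p=\frac{P(\tau\leq k)}{1-p\theta}+\E\bigl[\e^{-\theta T_k}1_{\tau>k}\bigr].
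\]
The last term tends to zero and $1-p\theta=p$, so $P(\tau<\infty)=p^2$.

A finite cycle with values $t_1,\dots,t_l$ has density
\[
\e^{-t_1}\prod_{j<l}f(t_{j+1}-t_j)\,\frac{\e^{t_l}}{1+p}=(1+p)^{-l}\exp\Bigl[-\Bigl(1+\frac1p\Bigr)\frac w2\Bigr],
\]
where $w$ is the total variation of the closed path $0,t_1,\dots,t_l,0$. This density is invariant under $(t_1,\dots,t_l)\mapsto(-t_l,\dots,-t_1)$. So the area $t_1+\dots+t_l$ of a finite cycle has a symmetric continuous law, in spite of the drift.

Within a cycle, $T_1+\dots+T_k$ first increases and then decreases. It therefore stays nonnegative exactly when the partial sums of the areas of the finite cycles do. There are $r$ finite cycles with probability $(1-p^2)p^{2r}$, and given $r$ their areas are i.i.d. By Sparre Andersen's theorem~\cite[Sec.~XII.7]{Feller}, the first $r$ partial sums of i.i.d.\ symmetric continuous variables are all positive with probability $\binom{2r}r4^{-r}$. Thus
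\[
P(\Pi^\infty\geq p)=\frac{1-p^2}{1+p}\sum_{r\geq0}\binom{2r}r\frac{p^{2r}}{4^r}=\frac{\sqrt{1-p^2}}{1+p},
\]
which is~\eqref{eq:tanh}. This function equals $\exp(-\operatorname{artanh}p)$, and its integral over $(0,1)$ is $\pi/2-1$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

\subsection{Interpolation of linear operators}

Whether one vector is the image of another under an operator bounded on two $L^p$ spaces is a classical problem of interpolation theory. By the work of Lorentz and Shimogaki, Cwikel and Sparr~\cite{LS,Cwikel,Sparr}, it is decided \emph{up to a constant factor in the norm} by Peetre's $K$-functional. For $(\ell_1,\ell_2)$ this functional carries the same information as the sums of Huber functions, and it is known in coherence theory as the distillation norm~\cite{RFWA}.

A constant factor is too crude for Theorem~\ref{thm:limit}, and the Huber functions cannot replace $\CC$ in Theorem~\ref{thm:major}. Take $x=(1,4,4)$ and $y=(2,2,5)$. These vectors have equal $\ell_1$ norms and equal $\ell_2$ norms, and one checks that $\sum_aH_t(y_a)\leq\sum_iH_t(x_i)$ for all $t$. Suppose that $Kx=y$ for a bicontraction $K$. Equality of the $\ell_1$ norms makes each column of $K$ a probability vector. Equality of the $\ell_2$ norms gives $x=K^Ty$. Then every entry of $x$ is at least $2$, which is false.

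\subsection{Open problems}

We have not found the best exponent in Theorem~\ref{thm:criterion}; by Remark~\ref{rmk:error} it lies between $2/3$ and $1$. That theorem also gives no sufficient condition for $\PM$ to be exactly $1$, and we do not know the exponent of decay of $P(\PM=1)$. Finally, we have no closed form for the distribution function of $Z$.

\appendix

\section{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}

In this appendix $\psi$ and $\phi$ are arbitrary unit vectors with nonnegative entries, and $k_i$ denotes the $i$th column of $K$.

\subsection{The upper bound}

Suppose that $\EM$ achieves $p>0$. Its output has rank one, so its Kraus operators satisfy $K_\nu\psi=c_\nu\phi$ with $\sum_\nu|c_\nu|^2=p$. After a unitary change of Kraus operators, one of them is $K=p^{-1/2}\sum_\nu\bar c_\nu K_\nu$. Then
\[
K\psi=\sqrt p\,\phi,\qquad K^\dagger K\leq\I,\qquad k_ik_i^\dagger\leq\EM(\proj{i}).
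\]
We now argue as for the robustness of coherence of a pure state~\cite{Piani}. Choose a vector $u$ with entries of modulus one such that $u^\dagger k_i=\|k_i\|_1$. Since $\EM(\proj{i})$ is diagonal,
\[
\|k_i\|_1^2\leq u^\dagger\EM(\proj{i})u=\tr\EM(\proj{i})\leq1 .
\]
The entrywise real part of $K$ is thus a bicontraction taking $\psi$ to $\sqrt p\,\phi$.

\subsection{Cancelling the coherence of a Kraus operator}

\begin{lem}\label{lem:cancel}
Let $K$ and $G$ be real matrices such that
\[
G\geq0,\qquad G\psi=0,\qquad K^TK+G\leq\I,\qquad\|k_i\|_1^2\leq3G_{ii}-2\quad\text{for all }i .
\]
Then some maximally incoherent map takes $\proj{\psi}$ to $K\proj{\psi}K^T$.
\end{lem}

\begin{proof}
Put $Q=G^{1/2}$ and $S_{il}=(Q_{il})^2$. Then $\sum_lS_{il}=G_{ii}$. Since $0\leq G\leq\I$, we have $Q\geq G$, and so $S_{ii}\geq G_{ii}^2$. Consequently
\be\label{eq:dominance}
d_i:=S_{ii}-\sum_{l\neq i}S_{il}\geq2G_{ii}^2-G_{ii}\geq3G_{ii}-2\geq\|k_i\|_1^2 .
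\ee
The hypothesis forces $G_{ii}\geq2/3$, so $d_i>0$. Thus $S$ is strictly diagonally dominant, and hence invertible.

Let $O_i$ be the off-diagonal part of $k_ik_i^T$. There are real symmetric matrices $W_l$ with zero diagonal such that
\[
\sum_lS_{il}W_l=-O_i\qquad\text{for all }i .
\]
Write $|W|_1$ for the sum of the absolute values of the entries of $W$. At an index $i$ that maximizes $|W_i|_1$, the triangle inequality gives $d_i|W_i|_1\leq|O_i|_1\leq\|k_i\|_1^2$. By~\eqref{eq:dominance}, $|W_l|_1\leq1$ for all $l$.

Obtain $\omega_l$ from $W_l$ by setting each diagonal entry equal to the sum of the absolute values in its row. Then $\omega_l\geq0$ by diagonal dominance, and $\tr\omega_l=|W_l|_1\leq1$. Define
\[
\EM(\rho)=K\rho K^T+\sum_l\langle l|Q\rho Q|l\rangle\,\omega_l .
\]
This map is completely positive. For $\rho\geq0$ we have $\tr\EM(\rho)\leq\tr[(K^TK+G)\rho]\leq\tr\rho$. The matrix $\EM(\proj{i})=k_ik_i^T+\sum_lS_{il}\omega_l$ is diagonal by the choice of the $W_l$. Finally, $Q\psi=0$, so the sum vanishes on $\proj{\psi}$.
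\end{proof}

\subsection{The lower bound}

Put $\alpha=\mu^{1/3}$. We may assume $\alpha<1/6$, since otherwise the bound is trivial. We may also assume that all $\psi_i>0$, because the projection onto the support of $\psi$ is free and does not change $\Lambda$.

\emph{Step 1: averaging.} Split the indices into the nonempty blocks among
\[
B_j=\bigl\{i\colon(1-\alpha)^{j+1}\sqrt\mu<\psi_i\leq(1-\alpha)^j\sqrt\mu\bigr\},\qquad j\geq0 .
\]
For a block $B$, let $\bar x_B$ be the mean of a vector $x$ over $B$, and set
\[
\delta_B=\min\Bigl(1,\ \alpha^2+\frac6{|B|}\Bigr),\qquad(Tx)_i=\sqrt{1-\delta_B}\;\bar x_B\quad(i\in B).
\]
On each block, $T$ is a multiple of an orthogonal projection. Its columns indexed by $B$ have $\ell_1$ norm $\sqrt{1-\delta_B}$.

\emph{Step 2: the matrix $G$.} Let $G_0=\I-T^2$, so that $G_0\geq\alpha^2\I$. Define
\[
G=G_0-\frac{G_0\psi\psi^TG_0}{\psi^TG_0\psi}.
\]
Then $G\psi=0$, and $0\leq G\leq G_0$ by the Cauchy--Schwarz inequality. For $i\in B$ we have $|\psi_i-\bar\psi_B|\leq\alpha\sqrt\mu$. Convexity of the square gives
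\[
(G_0\psi)_i^2=\bigl[(1-\delta_B)(\psi_i-\bar\psi_B)+\delta_B\psi_i\bigr]^2\leq\mu\bigl[(1-\delta_B)\alpha^2+\delta_B\bigr].
\]
Since $\psi^TG_0\psi\geq\alpha^2$ and $\mu=\alpha^3$, it follows that
\be\label{eq:Gii}
1-G_{ii}\leq(1-\delta_B)\Bigl(\frac1{|B|}+\alpha^3\Bigr)+\alpha\delta_B\leq\frac{\delta_B}3 .
\ee
For the last inequality, note that the first term vanishes if $\delta_B=1$. Otherwise $1/|B|+\alpha^3\leq1/|B|+\alpha^2/6=\delta_B/6$.

\emph{Step 3: the averaging can almost be undone.} Let $F\in\CC$, and put $s_B=\sum_{i\in B}F(\psi_i)$ and $s=\sum_Bs_B$. The values $\psi_i$ in $B$ lie in an interval of length at most $\alpha\bar\psi_B/(1-\alpha)$, so their variance is at most $\alpha^2\bar\psi_B^2$. By~\eqref{eq:parabolas} there are $a,b\geq0$ such that $F(x)\leq ax+bx^2$ for $x\geq0$, with equality at $\bar\psi_B$. Summing over $B$ gives $s_B\leq(1+\alpha^2)|B|F(\bar\psi_B)$. With~\eqref{eq:scaling} we obtain
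\[
\sum_{i\in B}F((T\psi)_i)\geq(1-\delta_B)|B|F(\bar\psi_B)\geq(1-\delta_B)(1-\alpha^2)s_B\geq\Bigl(1-2\alpha^2-\frac6{|B|}\Bigr)s_B .
\]
Again by~\eqref{eq:scaling},
\[
\frac{s_{B_j}}{|B_j|}\leq(1-\alpha)^jF(\sqrt\mu),\qquad s\geq\sum_i\frac{\psi_i^2}\mu F(\sqrt\mu)=\frac{F(\sqrt\mu)}\mu .
\]
Hence $\sum_Bs_B/|B|\leq\mu s/\alpha=\alpha^2s$, and
\[
\sum_iF((T\psi)_i)\geq(1-8\alpha^2)s\geq\sum_iF\bigl((1-8\alpha^2)\psi_i\bigr).
\]
This holds for every $F\in\CC$. By Theorem~\ref{thm:major}, some bicontraction $K_1$ satisfies $K_1T\psi=(1-8\alpha^2)\psi$.

\emph{Step 4: conclusion.} Choose a bicontraction $K_2$ with $K_2\psi=\sqrt\Lambda\,\phi$, and put $K=K_2K_1T$. Then $K^TK+G\leq T^2+G_0=\I$. For $i\in B$, inequality~\eqref{eq:Gii} gives $\|k_i\|_1^2\leq1-\delta_B\leq3G_{ii}-2$. Lemma~\ref{lem:cancel} applies, and
\[
\PM\geq(1-8\alpha^2)^2\Lambda\geq(1-36\mu^{2/3})\Lambda .\tag*{\qedsymbol}
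\]

\section{Proofs of Proposition~\ref{prop:clt} and Lemma~\ref{lem:Z}}\label{app:gauss}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
For $u>0$ let $\bar F(u)=\int_0^\infty F(\sqrt s)\,u^{-1}\e^{-s/u}ds$, which is the mean of $F(\sqrt u\,R)$. Then $\bar F'(1)=\Cov(F(R),R^2)=1$. By~\eqref{eq:envelope}, $|\bar F''|\leq C$ on $[1/2,2]$, uniformly in $F\in\CC_1$.

Take $u=p/\bar X$, so that $\sqrt{np}\,\psi_i=\sqrt{uX_i}$. Writing $F$ as the integral of $F'$, we see that the left-hand side in the proposition equals
\be\label{eq:split}
\sqrt n\,\bigl(\bar F(u)-\bar F(1)\bigr)+\int_0^\infty F'(x)\,U_n(x/\sqrt u)\,dx .
\ee
Since $\sqrt n(\bar X-1)=\int2xU_n(x)\,dx$, Taylor's formula shows that the first term is $-z-\int2xU_n(x)\,dx+o_P(1)$, uniformly in $F$ and $z$.

The dilations $U\mapsto U(\cdot/\sqrt u)$, $1/2\leq u\leq2$, are uniformly bounded operators on $\mathcal H$. As $u\to1$ they tend to the identity on continuous functions of compact support. They therefore do so uniformly on every compact subset of $\mathcal H$. The sequence $(U_n)$ is tight, and $u\to1$ in probability uniformly in $|z|\leq z_0$. Hence $\|U_n(\cdot/\sqrt u)-U_n\|_{\mathcal H}=o_P(1)$ uniformly in $z$. By~\eqref{eq:envelope}, the second term in~\eqref{eq:split} is $\int F'U_n+o_P(1)$, uniformly in $F$ and $z$.
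\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
We have $Z\leq C\|U\|_{\mathcal H}<\infty$.

\emph{Positivity.} Let $q_t=(R-t)_+^2$ and $\gamma_t=\Cov(q_t,R^2)=\E[R(R-t)_+]<1$. Then $F_t=H_t/(1-\gamma_t)$ belongs to $\CC_1$, and
\[
F_t(R)-R^2=\frac{\gamma_tR^2-q_t}{1-\gamma_t}.
\]
After centring, this is a negative multiple of the component $q_t^\perp$ of $q_t$ orthogonal to $1$ and $R^2$ in $L^2(P)$. As $t\to\infty$, the unit vectors $q_t/\|q_t\|$ tend weakly to zero, because they are supported on $\{R>t\}$. The same is then true of $q_t^\perp/\|q_t^\perp\|$. By~\eqref{eq:cov}, for any $k$ we can choose $t_1<\dots<t_k$ so that the nondegenerate Gaussian variables $\GG(F_{t_j})$ have arbitrarily small correlations. Hence $P(Z\leq0)\leq2^{-k}$ for every $k$.

\emph{The tail.} For an almost surely bounded, separable, centred Gaussian process, $z^{-2}\log P(\sup\GG>z)\to-1/(2\sigma^2)$, where $\sigma^2$ is the supremum of the variances~\cite[Sec.~3.1]{LT}. By~\eqref{eq:cov},
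\[
\Var\GG(F)=2\operatorname{Corr}(F(R),R^2)^{-2}-2 .
\]
For $F(x)=4|x|/\sqrt\pi$ this is $32/\pi-10$. It remains to show that $\operatorname{Corr}(F(R),R^2)\geq\operatorname{Corr}(R,R^2)$ for all $F\in\CC_1$.

Let $u$ and $v$ be $R$ and $F(R)$, each standardized to mean $0$ and variance $1$. We may assume $u\neq v$. The difference $v-u$ is orthogonal to $1$ and to $w=u+v$. It is a convex function of $R$, so it is negative exactly when $R$ lies in some nonempty interval $I$. This interval is bounded: otherwise $(v-u)(w-w_0)$ would have negative mean, where $w_0$ is the value of $w$ at the left end of $I$.

Now $w$ is a strictly increasing concave function of $R^2$, so $R^2$ is a convex function of $w$. Let $a+bw$ be its chord between the endpoints of $I$. Then $R^2-a-bw$ is nonpositive on $I$ and nonnegative outside. Therefore
\[
\E[(v-u)R^2]=\E[(v-u)(R^2-a-bw)]\geq0 .\qedhere
\]
\end{proof}

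\section{Proof of the upper bound in Theorem~\ref{thm:volume}}\label{app:volume}

We may assume that $n$ is large. If $\PM=1$, then $\Lambda=1$ by Theorem~\ref{thm:criterion}. Theorem~\ref{thm:major} with $F=H_t$ then gives
\be\label{eq:third}
\sum_i(\sqrt n\,\phi_i-t)_+^2\geq\sum_i(\sqrt n\,\psi_i-t)_+^2\qquad\text{for all }t>0 .
\ee
Put $L=\log n$ and $J=\lfloor L/8\rfloor$. We use~\eqref{eq:third} at $t=\sqrt{s_j}$, where $s_j=L-j$ and $J<j\leq2J$. Note that $s_j\geq3L/4$.

\emph{Step 1: reduction to random signs.} By the inequalities of Chebyshev and Markov, the following hold outside an event of probability $O(n^{-1/20})$:
\begin{itemize}
\item $|\bar X-1|$ and $|\bar Y-1|$ are at most $n^{-1/3}$;
\item all the $X_i,Y_i$ are at most $2L$, and at most $n^{3/10}$ of them exceed $3L/4-1$;
\item no index $i$ has both $X_i>3L/4$ and $Y_i>3L/4$.
\end{itemize}
In that case, replacing $\bar X$ and $\bar Y$ by $1$ changes the two sides of~\eqref{eq:third} by $O(Ln^{3/10-1/3})=o(1/L)$. Let $M_i=\max(X_i,Y_i)$ and $\epsilon_i=\operatorname{sign}(Y_i-X_i)$. Then~\eqref{eq:third} implies
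\be\label{eq:signs}
\sum_i\epsilon_ia_{ij}\geq-1\quad\text{for all }J<j\leq2J,\qquad a_{ij}:=L\e^{-j/2}\bigl(\sqrt{M_i}-\sqrt{s_j}\bigr)_+^2 .
\ee
It suffices to bound the unconditional probability of~\eqref{eq:signs}. The $\epsilon_i$ are independent uniform signs, independent of the $M_i$.

\emph{Step 2: the weights.} Let $I_j=\{i\colon s_j<M_i\leq s_j+1\}$. We have $a_{ij}\leq\e^{-j/2}(M_i-s_j)_+^2$ for all $i$, and $a_{ij}\geq\frac14\e^{-j/2}(M_i-s_j)^2$ for $i\in I_j$. The sum and the count below have means of order $\e^j$ and variances $O(\e^j)$. By Chebyshev's inequality, outside an event of probability $O(\e^{-J})$ we have, for all $j$ in our range,
\[
\sum_{i\colon M_i>s_j}(1+M_i-s_j)^4\leq C\e^j,\qquad\#\{i\in I_j\colon M_i>s_j+\tfrac12\}\geq c\,\e^j .
\]
Condition on values $M_i$ with these properties. For $j\leq k$, the first bound gives $\sum_ia_{ij}a_{ik}\leq C(1+k-j)^2\e^{-(k-j)/2}$. Thus
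\be\label{eq:weights}
\sum_i\Bigl(\sum_ja_{ij}\Bigr)^2\leq CJ,\qquad\sum_{i\in I_j}a_{ij}^2\geq c,\qquad\max_{i\in I_j}a_{ij}\leq\e^{-J/2}.
\ee

\emph{Step 3: one scale at a time.} Write the $j$th sum in~\eqref{eq:signs} as $\xi_j+\eta_j$. Here $\xi_j$ collects the terms with $i\in I_j$, and $\eta_j$ those with $M_i>s_j+1$.

For each of the $2^J$ choices of signs, $\sum_j\pm\eta_j$ is a linear combination of the $\epsilon_i$ with variance at most $CJ$, by~\eqref{eq:weights}. Hoeffding's inequality gives, for a large enough constant $b$,
\[
P\Bigl(\sum_j|\eta_j|>bJ\Bigr)\leq2^J\exp\Bigl(-\frac{b^2J}{2C}\Bigr)\leq\e^{-J}.
\]
Call $j$ \emph{good} if $|\eta_j|\leq2b$. Outside the last event there are at least $J/2$ good indices.

By~\eqref{eq:weights} and the Berry--Esseen theorem, $P(\xi_j<-2b-1)\geq q$ for a constant $q>0$. The signs with $M_i>s_j+1$ determine $\eta_j$, and also $\xi_k$ and $\eta_k$ for all $k<j$. The variable $\xi_j$ is independent of these signs. So, as we reveal the signs in order of increasing $j$, each good index violates~\eqref{eq:signs} with conditional probability at least $q$. The probability that there are at least $J/2$ good indices and no violation is therefore at most $(1-q)^{J/2}$. Collecting the bounds,
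\[
P(\PM=1)\leq O(n^{-1/20})+O(\e^{-J})+(1-q)^{J/2}\leq Cn^{-c}.\tag*{\qedsymbol}
\]

\end{document}
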